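# Percentile Optimization in Markov Decision Processes with Gaussian Rewards and Sampled Transitions: A Nearly Minimax Optimal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The percentile criterion for a discounted Markov decision process with Gaussian rewards reduces to a cone program when the transition matrix is known. We replace that knowledge by $M$ independent transition samples from each state-action pair. For every reward covariance and every confidence level in $[1/2,1)$, we compute in polynomial time a randomized stationary policy whose percentile is, with high probability, within $\tilde O\big(R/\sqrt{(1-\gamma)^3M}\big)$ of the optimum. Here $\gamma$ is the discount factor and $R$ bounds the one-step rewards at the given confidence level. The numbers of states and actions enter only through logarithms. Up to logarithmic factors, this rate is optimal and equals the rate for known rewards. We deduce a guarantee for the Bayesian problem with both kinds of uncertainty. It holds with high probability over the data, for any transition prior that is independent of the rewards.

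## 1. Introduction

A policy computed from an estimated Markov decision process (MDP) may earn much less than its model predicts. The percentile criterion addresses this by maximizing the return that can be guaranteed with probability $\eta$ over the uncertain parameters.

Delage and Mannor (2007) gave two solution methods. Their Theorem 3.3 reduces the problem to a second order cone program when rewards are Gaussian and transitions are known. Their Theorem 3.6 treats known rewards and independent Dirichlet transitions. It shows that the maximizer of a nonconvex approximation has error of order $((1-\eta)M)^{-1/2}$, where $M$ is the smallest number of observations of a state-action pair.

Much of the later work keeps this separation. Nguyen et al. (2022) allow ambiguous reward distributions, with known transitions. Behzadian et al. (2021) and Lobo et al. (2023) optimize lower bounds on the percentile, with known rewards. Varagapriya et al. (2025) let both vary and develop convex approximations.

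This paper determines, up to logarithmic factors, how many transition samples per pair the Gaussian problem needs. Write $H=1/(1-\gamma)$. We show that $\tilde O(R^2H^3/\varepsilon^2)$ independent samples per pair suffice to compute an $\varepsilon$-optimal randomized stationary policy when $\eta\ge1/2$. The reward covariance may have any rank and need not be small. No prior on the transitions is required.

For known rewards this is the established minimax rate (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). With Gaussian rewards, however, the objective is a nonlinear concave function of the occupancy measure. The best bounds we know for such objectives have a further polynomial factor. The primal-dual method of Zhang et al. (2021) has $H^4$ in place of $H^3$, and it chooses where to sample. The bounds of Miryoosefi and Jin (2022), in an episodic online model, carry the smaller of the reward dimension and the number of states. Our bound has neither factor.

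Section 2 fixes notation. Section 3 presents the method, its guarantee and a lower bound. Section 4 treats the Bayesian problem.

## 2. Background

Throughout, $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$.

### 2.1. The Nominal MDP Problem

The state set $S$ and action set $A$ are finite, and $n=|S||A|$. The initial distribution $q$ and the discount factor $\gamma\in[0,1)$ are known. Each pair $z=(s,a)$ has a next-state distribution $P_z$. Policies are randomized and stationary. For $f:S\to\mathbb R$, we write $P_zf$ for the mean of $f$ under $P_z$, and $P_\pi f(s)=\sum_a\pi(a|s)P_{(s,a)}f$.

The occupancy measure of $\pi$ is the probability vector
$$x^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(z_t=z),$$
and $x^\pi(s)=\sum_ax^\pi(s,a)$. It always refers to the true matrix $P$. The occupancy measures form a polytope, and for every $f$,
$$\sum_sx^\pi(s)\big(f(s)-\gamma P_\pi f(s)\big)=(1-\gamma)\,q\cdot f.\tag{1}$$
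The nominal problem is to maximize the expected return $H\,x^\pi\cdot r$ for a given reward vector $r\in\mathbb R^n$.

### 2.2. The Percentile MDP Problem

Let $\tilde r\sim N(\mu,\Theta)$ be drawn once and then held fixed. Rewards that depend only on the state are a special case. Fix $\eta\in[1/2,1)$ and let $\kappa=\Phi^{-1}(\eta)$, where $\Phi$ is the standard normal distribution function. The percentile of $\pi$ is
$$Y_P(\pi)=\sup\{t:\Pr(Hx^\pi\cdot\tilde r\ge t)\ge\eta\}=H\Big(\mu\cdot x^\pi-\kappa\sqrt{(x^\pi)^{\top}\Theta x^\pi}\Big).\tag{2}$$
Let $Y_P^*=\max_\pi Y_P(\pi)$. Maximizing (2) over the occupancy polytope is the cone program of Delage and Mannor.

Define the scale
$$R=\max_z\big(|\mu_z|+\kappa\sqrt{\Theta_{zz}}\big).$$
If $R=0$, every policy has percentile zero, so assume $R>0$. Factor $\Theta=BB^\top$, let $B_z$ be the rows of $B$, and set
$$\phi_z=\frac{\kappa B_z}{2R},\qquad r_\theta(z)=\frac12+\frac{\mu_z}{2R}+\phi_z\cdot\theta .$$
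The variable $\theta$ always ranges over the Euclidean unit ball. Then $\|\phi_z\|_2\le1/2$, $r_\theta\in[0,1]^n$, and
$$Y_P(\pi)=RH\,(2y(\pi)-1),\qquad y(\pi)=\min_\theta x^\pi\cdot r_\theta.\tag{3}$$
We write $y^*=\max_\pi y(\pi)$.

### 2.3. The Regularized MDP Problem

We use dynamic programming with a relative entropy penalty (see Geist et al., 2019). Fix a weight $\tau>0$ and a reference policy $\beta$ with positive entries. Let $\mathrm{KL}_s(\pi\|\beta)$ be the relative entropy between the two action distributions at $s$, and put
$$D(\pi\|\beta)=\sum_sx^\pi(s)\,\mathrm{KL}_s(\pi\|\beta),\qquad L(\pi,r)=x^\pi\cdot r-\tau D(\pi\|\beta).$$
The penalty is a continuous function of $x^\pi$, and it is convex by the log-sum inequality. The minimax theorem therefore gives a saddle point $(\pi^\circ,\theta^\circ)$ with value
$$G=\max_\pi\{y(\pi)-\tau D(\pi\|\beta)\}=\min_\theta\max_\pi L(\pi,r_\theta).\tag{4}$$

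Now let $\hat P$ be an estimate of $P$. For $r\in[0,1]^n$, define $\hat V_r$ and $\hat Q_r$ by
$$\hat Q_r(z)=r(z)+\gamma\hat P_z\hat V_r,\qquad \hat V_r(s)=\tau\log\sum_a\beta(a|s)e^{\hat Q_r(s,a)/\tau}.\tag{5}$$
The map from $Q$ to $V$ in (5) is monotone, commutes with adding constants, and sends $0$ to $0$. Hence (5) is the fixed point equation of a $\gamma$-contraction. Its solution takes values in $[0,H]$ and satisfies
$$\hat V_0=0,\qquad \|\hat V_r-\hat V_{r'}\|_\infty\le H\|r-r'\|_\infty.$$

Set
$$\hat W(r)=(1-\gamma)\,q\cdot\hat V_r,\qquad \hat\pi_r(a|s)=\beta(a|s)e^{(\hat Q_r(s,a)-\hat V_r(s))/\tau}.$$
Taking logarithms in the last formula shows that, for every $\pi$,
$$\hat V_r(s)=\sum_a\pi(a|s)\hat Q_r(s,a)-\tau\mathrm{KL}_s(\pi\|\beta)+\tau\mathrm{KL}_s(\pi\|\hat\pi_r).\tag{6}$$
Write $e_z(f)=\gamma(\hat P_z-P_z)f$. Averaging (6) with weights $x^\pi(s)$ and using (1) gives
$$\hat W(r)=L(\pi,r)+\tau D(\pi\|\hat\pi_r)+\sum_zx^\pi(z)\,e_z(\hat V_r).\tag{7}$$
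Applied with $\hat P$ in the role of $P$, this identity expresses $\hat W$ as a maximum of affine functions of $r$. Thus $\hat W$ is convex.

## 3. Decision Making with Sampled Transitions

Suppose that $P$ is unknown and that we have $M\ge2$ samples from each $P_z$, all independent.

Substituting the empirical matrix into the cone program does not suffice. For example, if the first transition is uniform over far more than $M$ states, that program can leave the policy undetermined at most of them. We instead build the policy over a logarithmic number of rounds. Each round uses fresh samples and doubles the penalty for departing from the previous policy.

### 3.1. The Method

The worst-case reward vector depends on the samples. We limit this dependence by rounding it to a small set that is fixed in advance. The following perceptron argument is essentially that of Zhang (2002).

**Lemma 3.1:** *For every integer $j\ge1$ and every $\theta$, one can compute in at most $4^j$ updates a vector $[\theta]_j\in[0,1]^n$ with $\|[\theta]_j-r_\theta\|_\infty\le2^{-j-1}$. The set $\mathcal N_j$ of possible outputs has at most $(2n+1)^{4^j}$ elements.*

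*Proof.* Put $u=2^{-j}$ and start from $w=0$. While some $z$ has $|\phi_z\cdot(\theta-w)|>u/2$, add $\pm2u\phi_z$ to $w$, using the sign of that inner product. Each update reduces $\|\theta-w\|_2^2$ by more than $2u^2-u^2=u^2$. There are therefore at most $4^j$ updates, each with $2n$ possibilities. Output the vector with coordinates $1/2+\mu_z/(2R)+\phi_z\cdot w$, clipped to $[0,1]$. ∎

Given a failure probability $\delta\in(0,1)$, set
$$\ell=\log\frac{3nM}{\delta},\qquad K=\lceil2\log_2M\rceil,\qquad N=\lfloor M/K\rfloor.$$
If $N<4H\ell$, return any policy and the estimate $\hat Y=0$.

Otherwise put $\lambda=H\ell/N\le1/4$, and let $J\ge1$ be the largest integer with $4^J\lambda\le1$. Then
$$1/N\le\sqrt\lambda\le2^{-J}<2\sqrt\lambda.\tag{8}$$
Split the data into $K$ batches with $N$ samples per pair, and let $\pi_1$ be the uniform policy. For $k=1,\dots,K$:

1. Let $\hat P$ be the empirical matrix of batch $k$. Set $\beta=\pi_k$ and $\tau=\tau_k=2^k/M$.
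2. Find $\hat\theta$ that minimizes the convex function $\theta\mapsto\hat W(r_\theta)$ to within $\sqrt\lambda$.
3. Set $\hat r=[\hat\theta]_J$ and $\pi_{k+1}=\hat\pi_{\hat r}$.

Return the policy $\bar\pi=\pi_{K+1}$. Also return the estimate $\hat Y=RH(2\hat W(\hat r)-1)$ from the first round.

### 3.2. The Error of the Empirical Model

Fix a round and condition on the earlier batches. Then $\beta$ and $\tau$ are fixed, and the rows of $\hat P$ are independent. Define
$$v_z(f)=\gamma^2\,\mathrm{Var}_{P_z}(f)/H,\qquad \mathcal K_j=\{0\}\cup\mathcal N_1\cup\dots\cup\mathcal N_j.$$
Adding a constant to $f$ changes neither $e_z(f)$ nor $v_z(f)$.

The next lemma adapts the leave-one-out construction of Agarwal et al. (2020).

**Lemma 3.2:** *With probability at least $1-\delta/K$, the following holds for all pairs $z$, all $1\le j\le J$, all $r,r'\in\mathcal K_j$ and all $u\ge\max\{\|r-r'\|_\infty,1/N\}$. The function $f=\hat V_r-\hat V_{r'}$ satisfies*
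$$|e_z(f)|\lesssim\sqrt{4^j\lambda\,v_z(f)}+4^j\lambda u.\tag{9}$$

*Proof.* For $c\in[0,H]$, let $U_{r,z,c}$ be the value function that solves (5) when the equation at $z$ is replaced by $Q(z)=c$. This function does not depend on $\hat P_z$, and it equals $\hat V_r$ when $c=\hat Q_r(z)$. It is also 1-Lipschitz in $c$, because the sup-distance $d$ between two such solutions satisfies $d\le\max\{|c-c'|,\gamma d\}$.

Take a grid of mesh $N^{-2}$ in $[0,H]$. Since $H\le N$, at most $2N^3$ points are needed. For grid points $c,c'$, let $h=U_{r,z,c}-U_{r',z,c'}$. Condition on the rows other than $z$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$|e_z(h)|\le\sqrt{\frac{2tH\,v_z(h)}{N}}+\frac{4t\|h\|_\infty}{3N}.$$

At level $j$ there are at most $n|\mathcal K_j|^2(2N^3)^2$ choices of $(z,r,r',c,c')$. By Lemma 3.1, $\log|\mathcal K_j|\lesssim4^j\ell$. Taking $t=C4^j\ell$ with $C$ large enough makes the total failure probability at that level at most $2^{-j}\delta/K$. We sum over $j$.

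Each $f$ in the statement is within $2N^{-2}$ of some such $h$ in sup norm. Replacing $h$ by $f$ changes each of $e_z$, $\sqrt{Hv_z}$ and the sup norm by at most $4N^{-2}$. Hence
$$|e_z(f)|\lesssim\sqrt{4^j\lambda\,v_z(f)}+\Big(\|f\|_\infty+\frac1N\Big)\frac{4^j\ell}{N}.$$
Finally, $\|f\|_\infty+1/N\le2uH$. ∎

We also need a form of the total variance argument of Azar et al. (2013).

**Lemma 3.3:** *If $0\le f\le bH$, then every policy $\pi$ satisfies*
$$\sum_zx^\pi(z)v_z(f)\le2b\sum_sx^\pi(s)\big(f(s)-\gamma P_\pi f(s)\big)_+.$$

*Proof.* Use Jensen's inequality, and then apply (1) to $f^2$:
$$H\sum_zx^\pi(z)v_z(f)\le\sum_sx^\pi(s)\big[\gamma^2P_\pi(f^2)-(\gamma P_\pi f)^2\big](s)\le\sum_sx^\pi(s)\big[f^2-(\gamma P_\pi f)^2\big](s).$$
Factor the difference of squares and use $0\le f+\gamma P_\pi f\le2bH$. ∎

At level $J$, inequality (9) gives only constant relative accuracy, because $4^J\lambda$ is of order one. This is still enough to bound the variances of differences of value functions. A chaining argument then uses those variances to obtain the sharp error.

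**Lemma 3.4:** *There is an absolute constant $C_0$ such that the following holds with $\varepsilon_0=C_0J\sqrt\lambda$. On the event of Lemma 3.2, every $r\in\mathcal N_J$ and every policy $\pi$ satisfy*
$$\sum_zx^\pi(z)|e_z(\hat V_r)|\le\varepsilon_0+\tfrac12\tau D(\pi\|\hat\pi_r).$$
*In particular, both $r$ and $\pi$ may depend on the samples.*

*Proof.* Write $x=x^\pi$ and $g=\tau D(\pi\|\hat\pi_r)$. Choose $\theta$ with $r=[\theta]_J$. Put $r^0=0$ and $r^j=[\theta]_j$ for $1\le j\le J$. Then $\|r-r^j\|_\infty\le2^{-j}$ for $0\le j\le J$.

*Step 1: variances.* Fix $0\le j\le J$, put $u=2^{-j}$, and define
$$\Delta_j=\hat V_r-\hat V_{r^j}+uH,\qquad \nu_j=\sum_zx(z)v_z(\Delta_j).$$
We have $0\le\Delta_j\le2uH$. Subtract (6) for $r^j$ from (6) for $r$, and drop the nonpositive term $-\tau\mathrm{KL}_s(\pi\|\hat\pi_{r^j})$. Since $(1-\gamma)uH=u$, this gives
$$\Delta_j(s)-\gamma P_\pi\Delta_j(s)\le2u+\tau\mathrm{KL}_s(\pi\|\hat\pi_r)+\sum_a\pi(a|s)\,e_{(s,a)}(\Delta_j).$$
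By Lemma 3.3,
$$\nu_j\le4u\Big(2u+g+\sum_zx(z)|e_z(\Delta_j)|\Big).$$

Both $r$ and $r^j$ lie in $\mathcal K_J$, and $4^J\lambda\le1$. So (9) at level $J$ gives $|e_z(\Delta_j)|\lesssim\sqrt{v_z(\Delta_j)}+u$. By Cauchy–Schwarz, $\nu_j\lesssim u(u+g+\sqrt{\nu_j})$. Solving this inequality yields
$$\nu_j\lesssim2^{-j}(2^{-j}+g).\tag{10}$$

*Step 2: chaining.* Let $f_j=\hat V_{r^j}-\hat V_{r^{j-1}}$, so that $\hat V_r=\sum_{j=1}^Jf_j$. Up to an additive constant, $f_j$ equals $\Delta_{j-1}-\Delta_j$. Hence (10) gives
$$\sum_zx(z)v_z(f_j)\le2\nu_{j-1}+2\nu_j\lesssim2^{-j}(2^{-j}+g).$$
Now $r^j,r^{j-1}\in\mathcal K_j$ and $\|r^j-r^{j-1}\|_\infty\le3\cdot2^{-j}$. Inequality (9) at level $j$ and Cauchy–Schwarz give
$$\sum_zx(z)|e_z(f_j)|\lesssim\sqrt{\lambda(1+2^jg)}+2^j\lambda.$$
Sum over $j$ and use $2^J\lambda\le\sqrt\lambda$:
$$\sum_zx(z)|e_z(\hat V_r)|\lesssim J\sqrt\lambda+\sqrt{g\sqrt\lambda}.$$
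The lemma follows from $C\sqrt{g\sqrt\lambda}\le g/2+C^2\sqrt\lambda/2$. ∎

### 3.3. From Accurate Values to an Accurate Policy

We do not claim that a single round produces a policy with a good percentile. It produces a policy that is close, in relative entropy, to the solution $\pi^\circ$ of the true regularized problem (4). Put $\varepsilon_1=4\varepsilon_0+10\sqrt\lambda$.

**Lemma 3.5:** *On the event of Lemma 3.2,*
$$\tau D(\pi^\circ\|\hat\pi_{\hat r})\le\varepsilon_1\qquad\text{and}\qquad|\hat W(\hat r)-G|\le\varepsilon_1.$$

*Proof.* The functions $\hat W$ and $L(\pi,\cdot)$ are 1-Lipschitz in sup norm. By (8), rounding at level $J$ moves a reward vector by at most $\sqrt\lambda$.

Let $r^\circ=[\theta^\circ]_J$. The choice of $\hat\theta$ gives $\hat W(\hat r)\le\hat W(r^\circ)+3\sqrt\lambda$. Apply (7) and Lemma 3.4 with $r=r^\circ$ and $\pi=\hat\pi_{r^\circ}$:
$$\hat W(r^\circ)\le L(\hat\pi_{r^\circ},r^\circ)+\varepsilon_0\le\max_\pi L(\pi,r_{\theta^\circ})+\sqrt\lambda+\varepsilon_0.$$
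The maximum equals $G$, so
$$\hat W(\hat r)\le G+\varepsilon_0+4\sqrt\lambda.$$

Next apply (7) and Lemma 3.4 with $r=\hat r$ and $\pi=\pi^\circ$. Since $L(\pi^\circ,r_{\hat\theta})\ge G$,
$$\hat W(\hat r)\ge G-\sqrt\lambda-\varepsilon_0+\tfrac12\tau D(\pi^\circ\|\hat\pi_{\hat r}).$$
The last two displays imply both claims. ∎

**Theorem 3.6:** *Let the rewards be Gaussian with any given mean and covariance, and let $\eta\in[1/2,1)$. Let $P$ be any transition matrix, observed through $M\ge2$ independent samples per state-action pair. With probability at least $1-\delta$, the method returns a randomized stationary policy $\bar\pi$ and a number $\hat Y$ such that*
$$Y_P^*-Y_P(\bar\pi)\le\varepsilon\qquad\text{and}\qquad|\hat Y-Y_P^*|\le\varepsilon,$$
*where, for an absolute constant $C$,*
$$\varepsilon=\frac{CR\,\log^3(3|S||A|M/\delta)}{\sqrt{(1-\gamma)^3M}}.\tag{11}$$
*Given $\kappa$, the method uses a number of arithmetic operations, exponentials, logarithms and square roots that is polynomial in $|S|$, $|A|$ and $M$.*

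*Proof.* If $N<4H\ell$, then $M\lesssim H\ell^2$. The claims then follow from $|Y_P(\pi)|\le RH$, for $C$ large enough.

Otherwise, the event of Lemma 3.2 holds in all $K$ rounds with probability at least $1-\delta$. Let $G_k$ and $\pi_k^\circ$ be the value and the maximizer in (4) for round $k$. Since $\pi_1$ is uniform,
$$y^*\ge G_1\ge y^*-\tau_1\log|A|\ge y^*-\varepsilon_1.\tag{12}$$
Use $\pi_k^\circ$ as a candidate in round $k+1$. Since $y(\pi_k^\circ)\ge G_k$ and $\tau_{k+1}=2\tau_k$, Lemma 3.5 gives
$$G_{k+1}\ge y(\pi_k^\circ)-2\tau_kD(\pi_k^\circ\|\pi_{k+1})\ge G_k-2\varepsilon_1.\tag{13}$$

It remains to compare $\bar\pi$ with $\pi_K^\circ$. Stop a trajectory after each action with probability $1-\gamma$. Under a policy $\pi$, its last state-action pair has law $x^\pi$. By the chain rule, the relative entropy between the stopped trajectories of $\pi$ and $\pi'$ is $H\,D(\pi\|\pi')$. Since $r_\theta\in[0,1]^n$, Pinsker's inequality gives
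$$|y(\pi)-y(\pi')|\le\sqrt{H\,D(\pi\|\pi')/2}.$$
We have $\tau_K\ge M$, so $H/\tau_K\le\lambda\le\varepsilon_1$. Lemma 3.5 now gives $y(\bar\pi)\ge y(\pi_K^\circ)-\varepsilon_1\ge G_K-\varepsilon_1$. Combining this with (12) and (13),
$$y^*-y(\bar\pi)\le2K\varepsilon_1\lesssim KJ\sqrt{H\ell/N}\lesssim\ell^3\sqrt{H/M}.$$
The last step uses $K,J\lesssim\ell$ and $N\ge M/(2K)$. By (12) and Lemma 3.5, the first-round value $\hat W(\hat r)$ is within $2\varepsilon_1$ of $y^*$. Rescaling by (3) proves both bounds.

For the running time, note that $H\le M$ and $4^J\le M$ in the nontrivial case. Value iteration solves (5) to accuracy $\xi$ in $O(H\log(H/\xi))$ iterations. With this evaluation routine, the ellipsoid method performs the convex minimization over the unit ball in polynomial time. Finally, it suffices to compute $\hat Q_{\hat r}$ to accuracy $\sqrt\lambda/2$. This perturbs each $\tau\log\hat\pi_{\hat r}(a|s)$ by at most $\sqrt\lambda$, and so adds at most $\sqrt\lambda$ to $\varepsilon_1$. ∎

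### 3.4. A Lower Bound from a Machine Repair Problem

A two-point argument in the style of Azar et al. (2013) shows that only the logarithms and the constant in (11) can be improved. This is so whether $R$ comes from the mean of the reward or from its variance.

A machine starts broken. While it is broken, its reward is $N(\mu_0,\sigma_0^2)$ with $\mu_0\le0$, so that $R=-\mu_0+\kappa\sigma_0$. Once repaired, it stays repaired and has reward zero. There are two repair services. One succeeds with probability $1/H$ and the other with probability $(1+t)/H$, where $t=\frac14\sqrt{H/M}$. The decision maker does not know which is which.

**Theorem 3.7:** *Let $M\ge H\ge2$, and consider any method that chooses a stationary policy from $M$ samples per pair. For one of the two labelings of the services, its loss in percentile is at least $\frac{R}{100}\sqrt{H^3/M}$ with probability at least $1/4$.*

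*Proof.* A policy that uses the better service with probability $p$ has percentile
$$-\frac{RH}{1+\gamma(1+pt)}.$$
Since $\gamma\ge1/2$ and $t\le1/4$, any $p\le1/2$ loses at least $RHt/25$ compared with $p=1$.

Both success probabilities lie in $[1/H,5/8]$. The relative entropy of Bernoulli($b$) with respect to Bernoulli($b'$) is at most $(b-b')^2/(b'(1-b'))$. The relative entropy between the two laws of the data is therefore at most $16Mt^2/(3H)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

Every policy gives weight at most $1/2$ to one of the services. The two probabilities of the event $p\le1/2$ thus sum to more than $1/2$. ∎

## 4. Percentile Optimization under an Arbitrary Transition Prior

We now return to the Bayesian problem of Delage and Mannor, with both parameters uncertain. Let $P$ have any prior, with any dependence among its rows. Given $P$, draw the data as in Section 3. Let $\tilde r\sim N(\mu,\Theta)$ be independent of $P$ and the data. The posterior percentile of a policy is
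$$Y^{\rm post}(\pi)=\sup\{t:\Pr(Hx^\pi\cdot\tilde r\ge t\mid\text{data})\ge\eta\},$$
where the probability is over both $P$ and $\tilde r$. Let $\sigma=\max_z\sqrt{\Theta_{zz}}$.

**Corollary 4.1:** *Let $\eta\in[1/2,1)$ and $\zeta\in(0,1)$. Run the method with $\delta=\zeta(1-\eta)/(4M)$, and let $\varepsilon$ be given by (11). For every prior on $P$, with probability at least $1-\zeta$ under the marginal law of the data,*
$$\sup_\pi Y^{\rm post}(\pi)-Y^{\rm post}(\bar\pi)\le3\varepsilon+\frac{2H\sigma}{M}.$$
*The method does not use the prior.*

*Proof.* Put $\omega=(1-\eta)/(4M)$. Given the data, call $P$ good if both conclusions of Theorem 3.6 hold for it. The joint probability that $P$ is not good is at most $\delta=\zeta\omega$. By Markov's inequality, with probability at least $1-\zeta$ the good matrices have posterior mass at least $1-\omega$. Fix such data.

The hazard rate of the standard normal law is at least $\sqrt{2/\pi}$ on $[0,\infty)$. It follows that
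$$\Phi(\kappa+1/M)-\eta\ge\frac{1-\eta}{2M}=2\omega.$$
Since $\kappa\ge0$, the normal density at $\kappa-h$ is at least the density at $\kappa+h$ for $h\ge0$. Hence also $\eta-\Phi(\kappa-1/M)\ge2\omega$.

Given $P$, the return $X_\pi=Hx^\pi\cdot\tilde r$ is Gaussian with standard deviation at most $H\sigma$. Therefore
$$\Pr\Big(X_\pi\ge Y_P(\pi)-\frac{H\sigma}{M}\,\Big|\,P\Big)\ge\eta+2\omega,\qquad \Pr\Big(X_\pi>Y_P(\pi)+\frac{H\sigma}{M}\,\Big|\,P\Big)\le\eta-2\omega.$$
These inequalities also hold when the variance is zero.

For good $P$, we have $Y_P(\bar\pi)\ge\hat Y-2\varepsilon$, and $Y_P(\pi)\le\hat Y+\varepsilon$ for every $\pi$. Averaging over the posterior costs at most $\omega$ in each probability. We conclude that
$$Y^{\rm post}(\bar\pi)\ge\hat Y-2\varepsilon-\frac{H\sigma}{M},\qquad Y^{\rm post}(\pi)\le\hat Y+\varepsilon+\frac{H\sigma}{M}\quad\text{for all }\pi.\qquad∎$$

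## 5. Discussion

Theorem 3.6 removes the assumption of known transitions from the Gaussian result of Delage and Mannor, at a nearly minimal cost in samples. Corollary 4.1 can be compared with their Dirichlet result. It allows uncertain rewards and any transition prior, replaces the nonconvex maximization by a polynomial-time method, and depends only polylogarithmically on $1/(1-\eta)$. It does not improve the exponent of $M$. Its guarantee also holds for most data sets, whereas theirs is stated for the given data. The lower bound of Theorem 3.7 concerns a fixed unknown $P$, so it does not exclude faster rates for a particular known prior.

When $\Theta=0$, the rate in Theorem 3.6 is known with fewer logarithms (Li et al., 2020). The closest analysis with a data-dependent reward vector is that of Vaswani et al. (2022), who handle one linear constraint by discretizing its Lagrange multiplier. A direct discretization of our multiplier $\theta$ would multiply the sample size by the rank of $\Theta$. Lemma 3.4, and in particular the variance bound (10), is the new step that avoids this cost without losing a power of $H$.

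The doubling of the penalty is borrowed from recursive regularization and localization in stochastic convex optimization (Allen-Zhu, 2018; Foster et al., 2019; Feldman et al., 2020). Here it converts accurate dual values into a single stationary policy, including at states that no sampled transition reaches. We have not tried to minimize the power of the logarithm in (11).
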